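# A Reduction from Maximum Weight Matching to Maximum Cardinality Matching via the Arf Closure of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kao, Lam, Sung, and Ting [1], Huang and Kavitha [2], and Pettie [3] reduced maximum weight matching with weights in $\{1,\dots,N\}$ to $N$ maximum cardinality matching problems. We ask how many are needed when the weights come from an arbitrary finite set $W$ of positive reals. Let $\Lambda(W)$ be the smallest superset of $W$ that contains $b+c-a$ whenever it contains $a\ge b\ge c$ and $b+c>a$.

We show that if $\Lambda(W)$ is finite then $|\Lambda(W)|$ calls suffice on general graphs, and that no primal-dual reduction makes fewer in the worst case. For integer weights the bound is at most $N$. It can be $O(\log N)$, even for three weights that cannot be replaced by smaller integers independently of the graph. For three real weights $a>b>c$ with $(a-b)/(b-c)$ irrational, a primal-dual reduction with a bounded number of calls exists if and only if $a>b+c$.

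*Keywords:* Graph algorithms, maximum matching, Arf semigroups

## 1. Introduction

Let $G=(V,E,w)$ be a graph with $m$ edges and $n$ vertices, none isolated, whose edge weights lie in a finite set $W\subset(0,\infty)$. We want to find a maximum weight matching (MWM) of $G$, using a maximum cardinality matching (MCM) algorithm as a black box. Write $\mathrm{MWM}(m,n,W)$ and $\mathrm{MCM}(m,n)$ for the complexities of the two problems. When $W$ consists of integers, $N$ denotes its maximum.

Such reductions have become more valuable. A recent preprint of OpenAI [4] gives a randomized $m^{1+o(1)}$-time MCM algorithm for general graphs, and Li, Li, and Zhang [5] give an $n^{2+o(1)}$-time algorithm. Bipartite MWM with polynomially bounded integer weights can already be solved in almost linear time [6]. For general graphs the main bounds are the following.

$$
\mathrm{MWM}(m,n,W)=
\begin{cases}
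O(mn+n^2\log n) & \text{(real weights)} & [7]\\
O(m\sqrt n\log(nN)) & \text{(integer weights)} & [8]\\
O(N\cdot \mathrm{MCM}(m,n)) & \text{(integer weights)} & [2,3]
\end{cases}
$$

The last bound was proved for bipartite graphs by Kao et al. [1] and for general graphs by Huang and Kavitha [2]. Pettie [3] derived it from Gabow's algorithms [9, 10] and asked whether the dependence on $N$ can be improved. Das and Kapoor [11] observed that the bipartite reduction can take a longer step whenever the two largest remaining weights are far apart.

One other family of weight sets is known to be easy. Bérczi, Király, Yamaguchi, and Yokoi [12] proved that if consecutive weights differ by a factor greater than 2, then the MWMs are the rank-maximal matchings. These can be found in $|W|$ phases of cardinality matching [13, 14]. Thus $N$ is not always the right measure of a weight set, and it is natural to ask what is.

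*New Results.* Call a set $X\subset(0,\infty)$ *closed* if

$$a,b,c\in X,\quad a\ge b,\quad a\ge c,\quad b+c>a\qquad\Longrightarrow\qquad b+c-a\in X,\tag{1}$$

and let $\Lambda(W)$ be the smallest closed set containing $W$. We prove that when $\Lambda(W)$ is finite, MWM reduces to $|\Lambda(W)|$ calls to MCM, with linear overhead per call (Theorem 3.5). Both families above are closed, so we recover their bounds. Some other instances follow.

| Weights | Calls |
|---|---|
| Fibonacci numbers up to $N$ | $O(\log N)$ |
| integers up to $N$ with at most $p$ significant bits | $O(2^p\log N)$ |
| $\{1,\sqrt3,\pi\}$ | $9$ |
| fixed reals $a>b>c$ with $a>b+c$ | $O(1)$ |

With [4], each row gives a randomized $m^{1+o(1)}$-time algorithm for general graphs, provided $N=n^{O(1)}$ and $p=o(\log n)$. We gain nothing when $W=\{1,\dots,N\}$.

In Section 4 we show that $\Lambda(W)$ is exactly the set of positive marginal gains that can occur when an optimal matching of size $i-1$ is replaced by one of size $i$. It follows that our bound is optimal, for every $W$ with finite closure, among primal-dual reductions (defined in Section 4.1). If $\Lambda(W)$ has a positive accumulation point, as it does for $\{1,\sqrt2,\sqrt3\}$, such reductions need $\Omega(\sqrt n)$ calls. There are also intermediate cases: for $\{1,\varphi,\varphi^2\}$, where $\varphi$ is the golden ratio, the answer is $\Theta(\log n)$. We further show that our bound cannot be obtained by substituting other weights and invoking [3], and that finding an MWM is expressible in monadic second-order logic precisely when $\Lambda(W)$ is finite.

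The closure operation is classical. Under the reflection $x\mapsto\max W-x$, rule (1) becomes the defining property of *Arf semigroups* [15, 16], truncated at $\max W$. Lemmas 2.4 and 3.1 adapt standard facts about those semigroups, and the procedure in Section 2.3 is a form of the fully subtractive Euclidean algorithm studied in [17]. The steps of our matching algorithm are those of [3]. Our contribution is the link between the closure and matchings, the resulting step lengths and their correctness proof, and the lower bounds.

## 2. Preliminaries

### 2.1. Matchings, Blossoms, and Duals

We use Edmonds' framework [18, 19] in the notation of [3]. A *blossom* $B$ is obtained by joining an odd number (at least three) of disjoint vertices or smaller blossoms in a cycle. Its edge set $E_B$ consists of the cycle edges and the edge sets of the smaller blossoms. A matching $M$ *respects* a nested family $\Omega$ of blossoms if $|M\cap E_B|=(|B|-1)/2$ for all $B\in\Omega$. The maximal members of $\Omega$ are its *roots*, and contracting them gives $G/\Omega$ and $M/\Omega$. An augmenting path in $G/\Omega$ lifts, through edges of the sets $E_B$, to an augmenting path $P$ in $G$ such that $M\oplus P$ respects $\Omega$.

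Given duals $y:V\to\mathbb R$ and $z:\Omega\to\mathbb R$, the *slack* of an edge is

$$s(u,v)=y(u)+y(v)+\sum_{B\in\Omega\,:\,u,v\in B}z(B)-w(u,v).$$

Edges of slack zero are *tight* and form the graph $G_{\rm tight}$.

**Property 2.1** (at level $\lambda\ge0$). The matching $M$ respects $\Omega$, and:

1. *Non-negativity.* $z(B)\ge0$ for all $B\in\Omega$.
2. *Domination.* $s(e)\ge0$ for all $e\in E$.
3. *Tightness.* The edges of $M$ and of every $E_B$, $B\in\Omega$, are tight.
4. *Level.* $y(u)\ge\lambda/2$ for all $u\in V$, with equality if $u$ is free.

**Lemma 2.2.** *Assume Property 2.1 and let $Z=\sum_B z(B)(|B|-1)/2$. Every matching $M'$ satisfies*

$$w(M')\le\sum_{u\in V(M')}y(u)+Z,\tag{2}$$

*with equality if its edges are tight and it respects $\Omega$. Moreover, $M$ maximizes $w(M')-\lambda|M'|$ over all matchings $M'$.*

*Proof.* Summing the domination inequalities over $M'$ gives (2) and the case of equality. Hence $w(M')-\lambda|M'|\le\sum_{u\in V}(y(u)-\lambda/2)+Z$, and $M$ attains this bound. ∎

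### 2.2. The Search

The next lemma records the outcome of an unsuccessful search in Edmonds' cardinality algorithm [19]. See [3, 20] for the time bound.

**Lemma 2.3.** *Suppose Property 2.1 holds and $M/\Omega$ is an MCM of $G_{\rm tight}/\Omega$. In $O(m)$ time one can add to $\Omega$ blossoms of tight edges, respected by $M$, and classify the vertices of the new graph $G_{\rm tight}/\Omega$ as outer, inner, or unreached, so that:*

1. *Free vertices are outer, and every new blossom is contained in an outer vertex.*
2. *An edge of $M/\Omega$ joins an outer vertex to an inner one, or joins two unreached vertices.*
3. *In $G_{\rm tight}/\Omega$, all neighbors of an outer vertex are inner.*
4. *If $u\in V$ lies in an outer vertex, then $G_{\rm tight}$ has an alternating path $P_u$ of even length (possibly zero) from a free vertex to $u$ such that $M\oplus P_u$ respects $\Omega$.*

A vertex of $G$ inherits the class of the vertex of $G/\Omega$ that contains it.

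### 2.3. The Closure of a Weight Set

For $X\subset(0,\infty)$ let $X^-=X\cup(-\infty,0]$.

**Lemma 2.4.** *A set $X=\{\lambda_1>\dots>\lambda_L\}$ of positive reals is closed if and only if $2\lambda_{j+1}-\lambda_j\in X^-$ for all $j<L$.*

*Proof.* Necessity is clear. For sufficiency we show, by downward induction on $j$, that $b+c-\lambda_j\in X^-$ whenever $b,c\in X^-$ and $b,c\le\lambda_j$. This is immediate if $b$ or $c$ is non-positive or equals $\lambda_j$, which covers $j=L$. Otherwise $b,c\le\lambda_{j+1}$. The numbers $b'=b+c-\lambda_{j+1}$ and $c'=2\lambda_{j+1}-\lambda_j$ then lie in $X^-$ and are at most $\lambda_{j+1}$. A second use of the induction hypothesis gives $b+c-\lambda_j=b'+c'-\lambda_{j+1}\in X^-$. ∎

This gives a *listing procedure* for $\Lambda(W)$. Start with $Y=W$. While $Y$ is nonempty, remove and output its maximum $a$. If the remaining set has a maximum $b$ and $2b-a>0$, insert $2b-a$.

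The outputs decrease strictly and belong to $\Lambda(W)$. If the procedure halts, they include $W$ and form a closed set by Lemma 2.4. So it halts if and only if $\Lambda(W)$ is finite, and in that case it lists $\Lambda(W)$ in $O(|W|)$ time per element.

For $\theta\ge0$ let $X_\theta=\{x-\theta: x\in X,\ x>\theta\}$. The operation $b+c-a$ commutes with translation, and in (1) its result is no larger than any of its arguments. Therefore

$$\Lambda(W_\theta)=\Lambda(W)_\theta.\tag{3}$$

### 2.4. Admissible Sequences

Let $x_1,\dots,x_\ell$ be a sequence of odd length, with partial sums $p_0=0$ and $p_r=x_1-x_2+\dots\pm x_r$. Its *value* is $p_\ell$. It is *admissible* if

$$p_r\le0\ \text{ for even } r\qquad\text{and}\qquad p_r\ge p_\ell\ \text{ for odd } r.$$

The second condition is the first one applied to the reversed sequence. For the weights along an augmenting path, admissibility says that flipping an even-length piece at either end does not increase the weight of the matching.

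**Lemma 2.5.** *If an entry of an admissible sequence is replaced by an admissible sequence whose value is that entry, the result is admissible and has the original value.*

*Proof.* Let $x_r$ be replaced by a sequence with partial sums $p'_q$. Partial sums outside the inserted block keep their values and the parities of their positions.

If $r$ is odd, the new partial sums are $p_{r-1}+p'_q$. For even $q$ they occupy even positions and are at most $p_{r-1}\le0$. For odd $q$ they occupy odd positions and are at least $p_r\ge p_\ell$.

If $r$ is even, they are $p_{r-1}-p'_q$. For even $q$ they occupy odd positions and are at least $p_{r-1}\ge p_\ell$. For odd $q$ they occupy even positions and are at most $p_r\le0$. ∎

**Lemma 2.6.** *The positive values of admissible sequences with entries in $W$ are exactly the elements of $\Lambda(W)$.*

*Proof.* A sequence of length one is admissible, and so is $(b,a,c)$ when $a\ge b,c$. By Lemma 2.5 the set of positive values is closed, so it contains $\Lambda(W)$.

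Conversely, we show by induction on $\ell$ that an admissible sequence with entries in $\Lambda(W)$ and value $p_\ell>0$ has $p_\ell\in\Lambda(W)$. Let $\ell\ge3$. From $p_2\le0$ and $p_{\ell-2}\ge p_\ell$ we get $x_1\le x_2$ and $x_\ell\le x_{\ell-1}$. Hence some largest entry $x_r$ has $1<r<\ell$.

Replace $x_{r-1},x_r,x_{r+1}$ by the single entry $x=x_{r-1}-x_r+x_{r+1}$. This deletes $p_{r-1}$ and $p_r$ from the list of partial sums, so it preserves admissibility and the value. Every entry of an admissible sequence is an odd-position partial sum minus an even-position one, so $x\ge p_\ell>0$. By (1) we have $x\in\Lambda(W)$, and the induction hypothesis applies. ∎

## 3. A Maximum Weight Matching Algorithm

Suppose $\Lambda(W)=\{\lambda_1>\dots>\lambda_L\}$ is finite. Put $\lambda_{L+1}=0$ and $\delta_j=\lambda_j-\lambda_{j+1}$.

*Initialization.* Set $M=\Omega=\emptyset$ and $y(u)=\lambda_1/2$ for every $u$. Then perform the following four steps for $j=1,\dots,L$, and return $M$.

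*Augmentation.* Obtain an MCM $M'$ of $G_{\rm tight}/\Omega$ from the black box. Augment $M$ along the lifts of those components of $M'\oplus(M/\Omega)$ that are augmenting paths for $M/\Omega$. Now $M/\Omega$ is an MCM of $G_{\rm tight}/\Omega$, and no matched vertex has become free.

*Blossom Formation.* Apply Lemma 2.3, giving each new blossom the $z$-value zero.

*Dual Adjustment.* Make the following changes.

$$
\begin{aligned}
y(u)&\leftarrow y(u)-\delta_j/2 &&\text{for outer } u\in V,\\
y(u)&\leftarrow y(u)+\delta_j/2 &&\text{for inner } u\in V,\\
z(B)&\leftarrow z(B)+\delta_j &&\text{for outer roots } B\in\Omega,\\
z(B)&\leftarrow z(B)-\delta_j &&\text{for inner roots } B\in\Omega.
\end{aligned}
$$

*Blossom Dissolution.* While $\Omega$ has a root with $z$-value zero, delete that root from $\Omega$.

### 3.1. Correctness

The step lengths depend only on $W$, so we must show that a step never makes a slack or a $z$-value negative. In [3] every $\delta_j$ is 1, and this follows from integrality and a parity argument. In place of the integers we use the sets

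$$S_j=\{\sigma\ge0:\lambda_j-\sigma\in\Lambda(W)^-\},\qquad 1\le j\le L+1.$$

**Lemma 3.1.** *Each $S_j$ contains zero and is closed under addition. For $j\le L$ we have $S_j\subseteq S_{j+1}$, and $\sigma-\delta_j\in S_{j+1}$ for every nonzero $\sigma\in S_j$.*

*Proof.* Clearly $0\in S_j$. Let $\sigma,\sigma'\in S_j$. If $\lambda_j-\sigma-\sigma'>0$, apply (1) with $a=\lambda_j$, $b=\lambda_j-\sigma$, and $c=\lambda_j-\sigma'$. In either case $\sigma+\sigma'\in S_j$.

If $\sigma\in S_j$ is nonzero, then $\lambda_j-\sigma$ is an element of $\Lambda(W)^-$ below $\lambda_j$, so it is at most $\lambda_{j+1}$. It equals $\lambda_{j+1}-(\sigma-\delta_j)$, whence $\sigma-\delta_j\in S_{j+1}$. Finally, $\delta_j\in S_j$, so for any $\sigma\in S_j$ we may apply this to $\sigma+\delta_j$ and get $\sigma\in S_{j+1}$. ∎

The algorithm maintains the following invariant.

**Property 3.2** (before iteration $j$). Property 2.1 holds at level $\lambda_j$, and:

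1. *Edges.* $2s(e)\in S_j$ for all $e\in E$.
2. *Blossoms.* $z(B)\in S_j$ for all $B\in\Omega$, and $z(B)>0$ if $B$ is a root.

An edge between two outer vertices loses slack at both ends, so it needs a stronger guarantee. The next lemma takes the place of the parity argument.

**Lemma 3.3.** *Suppose Property 2.1 holds at level $\lambda_j$ after Blossom Formation. If the ends of $e=(u,v)$ lie in distinct outer vertices of $G/\Omega$, then $s(e)\in S_j$.*

*Proof.* List the weights along $P_u$, then $w(e)$, then the weights along $P_v$ in reverse. The paths may intersect, which is harmless because Lemma 2.6 concerns only sequences of numbers. We show that this sequence is admissible.

For an alternating path $Q$ let $\Delta(Q)=w(Q\setminus M)-w(Q\cap M)$. If $Q$ is an even-length prefix of $P_u$ ending at $x$, then $M\oplus Q$ is a matching that covers one previously free vertex in place of $x$. Since $M$ attains equality in (2),

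$$\Delta(Q)\le\lambda_j/2-y(x)\le0.\tag{4}$$

This also holds if $Q$ has length zero. By Lemmas 2.2 and 2.3(4), $\Delta(P_u)=\lambda_j/2-y(u)$, and likewise $\Delta(P_v)=\lambda_j/2-y(v)$. No blossom contains both $u$ and $v$, so $s(e)=y(u)+y(v)-w(e)$. The value of the sequence is therefore

$$\Delta(P_u)+w(e)+\Delta(P_v)=\lambda_j-s(e).$$

An even-length prefix of the sequence that is not covered by (4) consists of $P_u$, the edge $e$, and an odd-length subpath $Q$ of $P_v$ leading from $v$ back to some vertex $x$. The first and last edges of $Q$ are matched, so $M\oplus Q$ is a matching with vertex set $V(M)\setminus\{v,x\}$. By (2), $\Delta(Q)\le-y(v)-y(x)$. The corresponding partial sum is

$$\Delta(P_u)+w(e)+\Delta(Q)\le\lambda_j/2-y(x)-s(e)\le0.$$

Exchanging $u$ and $v$ gives the same conclusion for the reversed sequence. The sequence is thus admissible, and $\lambda_j-s(e)\in\Lambda(W)^-$ by Lemma 2.6. ∎

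**Lemma 3.4.** *Property 3.2 holds for $j=1,\dots,L+1$, where $j=L+1$ refers to the final state.*

*Proof.* Initially $s(e)=\lambda_1-w(e)\in S_1$, so $2s(e)\in S_1$. The other conditions are immediate.

Assume the property before iteration $j$. Augmentation and Blossom Formation change no slacks and preserve Property 2.1. Consider the effect of Dual Adjustment on an edge $e$. If $e$ lies within a root blossom, the changes to $y$ and $z$ cancel, and $2s(e)\in S_j\subseteq S_{j+1}$. Otherwise there are four cases, in each of which we use Lemma 3.1.

- *Neither end is outer.* Then $2s(e)$ grows by $0$, $\delta_j$, or $2\delta_j$, and remains in $S_j\subseteq S_{j+1}$.
- *One end is outer and the other inner.* The slack is unchanged.
- *One end is outer and the other unreached.* By Lemma 2.3(3), $2s(e)$ is a nonzero element of $S_j$. It falls by $\delta_j$ and lands in $S_{j+1}$.
- *Both ends are outer.* By Lemmas 2.3(3) and 3.3, $s(e)$ is a nonzero element of $S_j$. The new slack $s(e)-\delta_j$ is in $S_{j+1}$, and so is its double.

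Since $S_{j+1}\subseteq[0,\infty)$, domination holds. Edges within blossoms keep their slack, as do the remaining matched edges by Lemma 2.3(2), so tightness holds. All free vertices are outer and no $y$-value falls by more than $\delta_j/2$, so the new level is $\lambda_{j+1}$.

An inner root is not new, by Lemma 2.3(1), so it was a root before the iteration. Its $z$-value was a nonzero element of $S_j$ and now lies in $S_{j+1}$. Every other $z$-value grows by $0$ or $\delta_j$ and remains in $S_j$. Blossom Dissolution then restores the positivity of roots without changing any slack. ∎

At termination the level is zero, so $M$ is an MWM by Lemma 2.2.

### 3.2. Implementation and Efficiency

We charge unit time for adding, subtracting, and comparing weights. Storing $2y$ in place of $y$ avoids division. We may take $W$ to be the set of weights that actually occur, so the listing procedure supplies each $\lambda_j$ in $O(m)$ time. Apart from the call to the black box, the rest of an iteration also takes $O(m)$ time. Every call is made on a minor of $G$, and on a subgraph of $G$ if $G$ is bipartite. This proves our main theorem.

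**Theorem 3.5.** *If $\Lambda(W)$ is finite, an MWM of a graph with weights in $W$ can be found with $|\Lambda(W)|$ calls to MCM on minors of the graph and $O(m|\Lambda(W)|)$ additional time. In particular,*

$$\mathrm{MWM}(m,n,W)=O(|\Lambda(W)|\cdot\mathrm{MCM}(m,n)).$$

The algorithm of [4] succeeds with probability at least $2/3$. If $|\Lambda(W)|=n^{O(1)}$, we can run it $O(\log n)$ times per call and keep the largest matching found. This gives an MWM in $|\Lambda(W)|\cdot m^{1+o(1)}$ time with high probability.

To bound $|\Lambda(W)|$ it is enough to exhibit a closed superset of $W$. Lemma 2.4 shows that the following sets are closed.

- The set $\{1,\dots,N\}$.
- Any finite set whose consecutive elements differ by a factor of at least 2.
- The Fibonacci numbers $F_2=1,F_3=2,\dots,F_t$, since $2F_{i-1}-F_i=F_{i-3}$.
- The integers up to $N$ of the form $q2^h$, with integers $1\le q<2^p$ and $h\ge0$. Consecutive elements can be written as $q2^h$ and $(q+1)2^h$ with $q<2^p$, and $(q-1)2^h$ is zero or belongs to the set.

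**Theorem 3.6.** *MWM reduces to $O(\log N)$ calls to MCM if the weights are Fibonacci numbers up to $N$. It reduces to $O(2^p\log N)$ calls if they are integers up to $N$ with at most $p$ significant bits.*

## 4. Optimality of the Reduction

### 4.1. Gains and Primal-Dual Reductions

Let $\mu_i$ be the maximum weight of a matching of $G$ with exactly $i$ edges, when one exists. The *gains* of $G$ are the differences $\mu_i-\mu_{i-1}$. It is well known that they are non-increasing: exchanging an augmenting path between optimal matchings of sizes $i-1$ and $i+1$ shows that $2\mu_i\ge\mu_{i-1}+\mu_{i+1}$. Hence $\lambda$ is a gain if and only if $w(M)-\lambda|M|$ has maximizers of two different sizes. In particular, a gain of one component of $G$ is a gain of $G$.

**Theorem 4.1.** *A positive number is a gain of some graph with weights in $W$ if and only if it belongs to $\Lambda(W)$. Each element of $\Lambda(W)$ is a gain of a path.*

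*Proof.* Let $M$ and $M'$ attain $\mu_{i-1}$ and $\mu_i$, and let $P$ be a component of $M\oplus M'$ that is augmenting for $M$. The inequalities $w(M\oplus P)\le\mu_i$ and $w(M'\oplus P)\le\mu_{i-1}$ show that the weight sequence of $P$ has value $\mu_i-\mu_{i-1}$. Flipping an even-length piece at either end of $P$ preserves the size of $M$, so it cannot increase its weight. The sequence is therefore admissible, and Lemma 2.6 applies.

Conversely, consider a path whose $\ell=2t+1$ weights form an admissible sequence. Its only matching of size $t+1$ consists of the odd-position edges. Every matching of size $t$ is obtained from the even-position edges by flipping an even-length prefix and a disjoint even-length suffix. By admissibility the even-position edges attain $\mu_t$, so $\mu_{t+1}-\mu_t$ is the value of the sequence. Now use Lemma 2.6 again. ∎

By a *primal-dual reduction* we mean an algorithm that starts with $M=\emptyset$ and changes $|M|$ only in rounds of the following kind. It chooses, in any manner, a level $\lambda$ and data $y,z,\Omega$ satisfying Property 2.1 with $M$. It then uses one call to MCM to enlarge $M$, preserving Property 2.1 with the same data. The reduction of [3] and ours are of this kind, and the definition allows the levels to be chosen adaptively.

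By Lemma 2.2, the matchings before and after a round both maximize $w(M)-\lambda|M|$. All gains passed in the round thus equal $\lambda$. Every positive gain must be passed before $M$ is an MWM, so each distinct positive gain requires its own round. Taking a disjoint union of paths from Theorem 4.1 gives the following.

**Theorem 4.2.** *If $\Lambda(W)$ is finite, there is a graph with weights in $W$ on which every primal-dual reduction makes at least $|\Lambda(W)|$ calls. If $\Lambda(W)$ is infinite, no primal-dual reduction makes a bounded number of calls on all graphs with weights in $W$.*

### 4.2. Infinite Closures

Call $W$ *dense* if $\Lambda(W)$ has a positive accumulation point, and *critical* if $\Lambda(W)$ is infinite but accumulates only at zero.

**Theorem 4.3.** *Let $W=\{a>b>c\}$. If $(a-b)/(b-c)$ is rational, then $\Lambda(W)$ is finite. Otherwise $\Lambda(W)$ is finite if $b+c<a$, while $W$ is critical if $b+c=a$ and dense if $b+c>a$.*

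*Proof.* In the rational case $\Lambda(W)$ is a bounded subset of an arithmetic progression. Assume the ratio is irrational and put $\kappa=b+c-a$.

Before a non-positive number is discarded, a step of the listing procedure turns the triple into $\{b,c,2b-a\}$. This is again a triple with an irrational ratio of gaps. It has the same $\kappa$, because $c+(2b-a)-b=\kappa$. In every such triple, the smallest element equals $\kappa$ plus the gap between the two largest.

If $\kappa\ge0$, all elements exceed $\kappa$, nothing is discarded, and the procedure runs forever. If $\kappa>0$, this shows that $W$ is dense.

If $\kappa<0$, the maximum falls by more than $|\kappa|$ per step as long as three positive elements remain. After finitely many steps at most two remain. The procedure then descends an arithmetic progression and halts.

If $\kappa=0$ and $\theta>0$, then $W_\theta$ either has at most two elements or is a triple with $\kappa=-\theta$. Its closure is finite in both cases, so $W$ is critical by (3). ∎

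**Theorem 4.4.** *For each fixed dense $W$, primal-dual reductions need $\Omega(\sqrt n)$ calls in the worst case.*

*Proof.* Let $\rho>0$ be an accumulation point, let $\epsilon=\rho/13$, and let $X=\Lambda(W)\cap(\rho-\epsilon,\rho+\epsilon)$. Differences of elements of $X$ lie in the finitely generated group spanned by $W$. If they were all rational multiples of one number, they would generate a cyclic group and $X$ would be finite. So there are $a,b,a',b'\in X$ such that $d=a-b$ and $d'=a'-b'$ lie in $(0,2\epsilon)$ and $d/d'$ is irrational.

For each $i\ge1$ we build a sequence in two parts. The first part has $i$ pairs. We append $(a',b')$, which raises the partial sum by $d'$, if the sum stays non-positive. Otherwise we append $(b,a)$, which lowers it by $d$. In this part the even-position partial sums lie in $(-4\epsilon,0]$, so the odd-position ones exceed $\rho-5\epsilon$.

The second part consists of $q=\lceil6\epsilon/d\rceil$ pairs $(b,a)$ followed by $b$. As $6\epsilon\le qd<8\epsilon$, the value $p_{2i}-qd+b$ lies in $(0,\rho-5\epsilon)$. In this part the even-position partial sums are negative, and the odd-position ones decrease to the value. The sequence is therefore admissible.

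We have $p_{2i}=\beta d'-\alpha d$ for integers with $\alpha+\beta=i$, so different $i$ give different values. Replace $a,b,a',b'$ by fixed admissible sequences over $W$, using Lemmas 2.5 and 2.6. As in Theorem 4.1, the $i$th value is then a gain of a path with $O(i)$ edges. The first $r$ paths have $O(r^2)$ vertices in total and at least $r$ distinct positive gains. ∎

For a critical set we can still use Theorem 3.5, after cutting off the gains that are too small to occur on $n$ vertices.

**Theorem 4.5.** *Let $W=\{1,\varphi,\varphi^2\}$, where $\varphi=(1+\sqrt5)/2$. Then MWM reduces to $O(\log n)$ calls to MCM, and primal-dual reductions need $\Omega(\log n)$ calls in the worst case.*

*Proof.* We have $2\varphi^{i-1}-\varphi^i=\varphi^{i-3}$. By Lemma 2.4 and (3), it follows that $\Lambda(W)=\{\varphi^i: i\in\mathbb Z,\ i\le2\}$.

A gain of an $n$-vertex graph has the form $p+q\varphi$ with integers $|p|,|q|\le n/2$. If it is nonzero, its product with $p-q/\varphi$ is the nonzero integer $p^2+pq-q^2$. Since $|p-q/\varphi|<n$, every positive gain exceeds $\theta=1/n$. A matching that maximizes $w(M)-\theta|M|$ is therefore an MWM. By (3) and Theorem 3.5, we find one with $|\Lambda(W)_\theta|=\log_\varphi n+O(1)$ calls.

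For the lower bound, the same identity and Lemma 2.5 give an admissible sequence over $W$ of value $\varphi^{-i}$ and length at most $3^i$. Thus $O(3^r)$ vertices suffice for $r$ distinct positive gains. ∎

### 4.3. Substituting Other Weights

One might try to obtain Theorem 3.5 by replacing the weights with small integers and invoking [3]. Call $f:W\to(0,\infty)$ a *valid substitution* if, in every graph with weights in $W$, every MWM for $f\circ w$ is an MWM for $w$.

We use a folklore gadget. Suppose $a>b,c$ and $d=b+c-a>0$. Form $G^+$ from $G$ by replacing some edges of weight $d$ with paths of weights $b,a,c$. Given a matching $M$ of $G$, let $M^+$ take the two end edges of such a path if the replaced edge is in $M$, and the middle edge otherwise. Then $w(M^+)-w(M)$ does not depend on $M$. A matching of $G^+$ that is not of the form $M^+$ can be improved by switching to a middle edge. Hence

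$$\text{the MWMs of } G^+ \text{ are exactly the } M^+ \text{ with } M \text{ an MWM of } G.\tag{5}$$

**Theorem 4.6.** *If $f$ is a valid substitution for $W$, then $|\Lambda(f(W))|\ge|\Lambda(W)|$. If $W=\{F_{t-2},F_{t-1},F_t\}$ with $t\ge4$, then $|\Lambda(W)|=t-1$, but every integer-valued valid substitution has $f(F_t)\ge F_t$.*

*Proof.* Two-edge paths show that $f$ is strictly increasing. Let $a>b,c$ lie in $W$, with $d=b+c-a>0$ and $d\notin W$. The path $b,a,c$ shows that $f(b)+f(c)-f(a)>0$. Define $f(d)$ to be this number. Applying (5) to both weightings shows that the extension is valid for $W\cup\{d\}$.

Every finite subset of $\Lambda(W)$ is reached after finitely many such extensions. The extended map is injective and takes values in $\Lambda(f(W))$, which proves the first claim.

For the Fibonacci triple, extend $f$ along $F_{i-3}=2F_{i-1}-F_i$ for $i=t,t-1,\dots,5$. This reaches the closed set $\{F_2,\dots,F_t\}$, which is therefore $\Lambda(W)$. The gaps $g_i=f(F_i)-f(F_{i-1})$, for $3\le i\le t$, are positive integers, and $g_i=g_{i-1}+g_{i-2}$ for $i\ge5$. Thus $g_i\ge F_{i-2}$, and $f(F_t)\ge1+F_1+\dots+F_{t-2}=F_t$. ∎

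### 4.4. Reductions Without Arithmetic

The distinction between finite and infinite closures is not peculiar to primal-dual algorithms. Consider monadic second-order (MSO) logic on graphs, with quantification over vertex sets and edge sets, and one edge predicate for each element of $W$. A formula $\psi(M)$ *solves* $W$ if, on every graph with weights in $W$, some edge set satisfies it and every edge set that does is an MWM.

**Theorem 4.7.** *Some MSO formula solves $W$ if and only if $\Lambda(W)$ is finite.*

*Proof.* Suppose $|\Lambda(W)|=L$. The final $y$- and $z$-values of our algorithm lie in a finite set of non-negative numbers that depends only on $W$. Assign each blossom of positive $z$-value to one iteration in whose Dual Adjustment it was a root. The blossoms assigned to one iteration are disjoint, so they are the connected components of the union of their edge sets.

The formula guesses $y$, guesses $L$ edge sets, and guesses a $z$-value for each component of each set, recorded on the component's vertices. It asserts that $M$ is a matching of tight edges, that domination holds, that free vertices have $y$-value zero, and that each component has exactly one vertex not matched within it. The output of the algorithm satisfies this formula. Every set that satisfies it is an MWM by the proof of Lemma 2.2, which does not need the odd sets to be nested.

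Conversely, suppose $\psi$ solves $W$. Read a word over $W$ as a weighted path, and accept it if some set satisfying $\psi$ contains its first edge. This language is MSO-definable, hence regular [21].

For $\lambda\in\Lambda(W)$, obtain a word $P_\lambda$ over $W$ from a single edge of weight $\lambda$ by repeated use of the gadget. By (5), the path $P_\lambda P_\eta$ has a unique MWM when $\lambda\ne\eta$. It consists of the odd-position edges if $\lambda>\eta$, and of the even-position edges otherwise. If $\lambda>\eta>\lambda'$ lie in $\Lambda(W)$, then $P_\lambda P_\eta$ is accepted and $P_{\lambda'}P_\eta$ is not. So at most two of the words $P_\lambda$ lead to any one state of a deterministic automaton for the language, and $\Lambda(W)$ is finite. ∎

Being an MCM is an MSO property, and MSO properties pull back through MSO transductions [22]. These include deleting or contracting definable edge sets and making a fixed number of copies of the graph. So when $\Lambda(W)$ is infinite, no fixed sequence of such operations and calls to MCM computes an MWM. This does not rule out reductions that do arithmetic between calls.

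## 5. Conclusion

For primal-dual reductions, the worst-case number of cardinality matchings needed for a weight set is the size of its closure under $b+c-a$. The bound $N$ for integer weights and the bound $|W|$ for well-separated weights are two cases of this fact. Our lower bounds apply only to the kinds of reduction described in Section 4, and they do not settle Pettie's question for $W=\{1,\dots,N\}$. Can a reduction of another kind handle $\{1,\sqrt2,\sqrt3\}$ with polylogarithmically many calls and near-linear overhead? Does $|\Lambda(W)|$ also replace $N$ in the reduction of Huang, Kakimura, and Kamiyama [23] for weighted matroid intersection?
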